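# A short proof that backtracking greedy feature selection finds all solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The TMFBS algorithm of Borboudakis and Tsamardinos adds backtracking to greedy forward–backward feature selection. Their main theorem states that, given a correct greedy method and an equivalence oracle, it returns exactly the solutions equivalent to a reference solution. We give a direct proof that needs no lemmas. When the greedy method sees only the features of one solution, it must select all of them, and the order in which it does so is a branch of the backtracking search. The proof uses the correctness of the greedy method once, on a dataset known in advance.

**Keywords** Feature selection · Multiple solutions · Markov blankets · Backtracking

## 1 Introduction

Several minimal sets of features may each carry all the available information about a target. A greedy method reports one of them and discards the features of the others. An analyst who wants to interpret the selection needs the whole list, together with a guarantee that nothing is missing.

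Peña et al. (2007) reach different solutions by randomizing the greedy choice. The TIE* algorithm (Statnikov et al. 2013) provably finds all solutions by repeatedly deleting features and restarting a single-solution method. Borboudakis and Tsamardinos (2021), hereafter BT, avoid the restarts by backtracking, and their Theorem 1 gives the same guarantee for the resulting algorithm, TMFBS. Their proof, the only one we know of, extends a partial solution one feature at a time. Each extension is justified by contradiction, using a lemma that replays the search on a dataset chosen for that step.

We obtain the entire path to a solution from a single greedy run, on that solution alone. In Sect. 2 we fix the terminology, and in Sect. 3 we state the algorithms and their admissibility conditions. In Sect. 4 we prove the theorem and compare the argument with earlier ones. BT word one of their conditions in two ways, and we also show there that either wording suffices by itself.

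## 2 Preliminaries

Let $T$ be the target and $\mathbf F$ a finite set of features, with an arbitrary joint distribution. We identify a subset $\mathbf V\subseteq\mathbf F$ with the **embedded dataset** that keeps only $T$ and $\mathbf V$. For a list $\mathbf C$, the set of its first $j$ members is written $\mathbf C_{1:j}$. For $\mathbf S\subseteq\mathbf V$, we write the independence $T\perp\mathbf V\setminus\mathbf S\mid\mathbf S$ as the almost sure equality $P(T\mid\mathbf S)=P(T\mid\mathbf V)$.

**Definition 1** (*Markov Blanket*) A Markov blanket in $\mathbf V$ is a minimal set $\mathbf S\subseteq\mathbf V$ with $P(T\mid\mathbf S)=P(T\mid\mathbf V)$. A **solution** is a Markov blanket in $\mathbf F$.

Minimality may refer to size or to inclusion, and both senses occur in BT. We use only that no proper subset has the same property.

**Definition 2** (*Multiple Feature Selection Problem*) Given a reference solution $\mathbf R$, find the set $\mathbf M$ of all solutions equivalent to $\mathbf R$. An **equivalence oracle** accepts a feature set exactly when it belongs to $\mathbf M$.

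This is the role the oracle has in BT's proof. The equivalence may be any of their three notions: performance, model or information equivalence.

## 3 Forward–backward algorithms for single and multiple solutions

### 3.1 The TFBS and TMFBS algorithms

A **state** $(\mathbf V,\mathbf S)$ consists of a dataset $\mathbf V$ and a set $\mathbf S\subseteq\mathbf V$ of selected features. Both algorithms are built from a pair $\mathcal A$ of functions. ORDERVARIABLES returns a list of candidates, written $\mathbf C(\mathbf V,\mathbf S)$, and BACKWARDPHASE returns a subset of $\mathbf S$.

**Algorithm 1** Template for Forward–Backward Selection

```
TFBS(V, S):
    (C_1, ..., C_k) ← ORDERVARIABLES(V, S)
    if k = 0: return BACKWARDPHASE(V, S)
    return TFBS(V, S ∪ {C_1})
```

**Algorithm 2** Template for Multiple Forward–Backward Selection (Algorithm 3 in BT)

```
TMFBS(V, S):
    (C_1, ..., C_k) ← ORDERVARIABLES(V, S)
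    if k = 0:
        A ← BACKWARDPHASE(V, S)
        return {A} if the oracle accepts A, and ∅ otherwise
    return the union, over i = 1, ..., k, of
        TMFBS(V \ {C_1, ..., C_(i-1)}, S ∪ {C_i})
```

Thus the child state that selects a candidate loses exactly the candidates listed before it. The **run on** $\mathbf V$ is the execution of TFBS$(\mathbf V,\emptyset)$. The reference $\mathbf R$ is the output of the run on $\mathbf F$, and TMFBS starts from $(\mathbf F,\emptyset)$.

### 3.2 Admissible functions

BT require $\mathcal A$ to be **admissible**. They give the conditions in words, and we use them in the following form.

- **(a)** $\mathbf C(\mathbf V,\mathbf S)$ is empty if $\mathbf S$ contains a solution.
- **(b)** $\mathbf C(\mathbf V,\mathbf S)\subseteq\mathbf V\setminus\mathbf S$. In particular, both algorithms terminate.
- **(c)** The list includes every feature that could be selected, and it is ordered by preference. That is, if the run on some $\mathbf W\subseteq\mathbf V$ has selected $\mathbf S$ and selects $X$ next, then $X$ is in $\mathbf C(\mathbf V,\mathbf S)$ and no member of $\mathbf W$ precedes it.
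- **(d)** BACKWARDPHASE removes exactly the false positives. The theorems use only that it leaves a solution unchanged.

For instance, (c) holds whenever the eligibility and the score of $X$ are computed from $T$, $X$ and $\mathbf S$, with ties broken in a fixed order. Ordering by the $p$-values of conditional independence tests is of this kind.

## 4 Theoretical properties of TMFBS

### 4.1 The main result

**Assumption 1** For every $\mathbf V\subseteq\mathbf F$, the run on $\mathbf V$ returns a Markov blanket in $\mathbf V$.

This is BT's Assumption 1, required only for embedded datasets.

**Theorem 1** (BT, Theorem 1) *Let $\mathcal A$ be admissible and satisfy Assumption 1. Then TMFBS with an equivalence oracle returns exactly $\mathbf M$.*

*Proof* Every returned set was accepted by the oracle, so it lies in $\mathbf M$. Conversely, let $\mathbf B\in\mathbf M$ and consider the run on $\mathbf B$. By Assumption 1, its output $\mathbf A\subseteq\mathbf B$ satisfies
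$$P(T\mid\mathbf A)=P(T\mid\mathbf B)=P(T\mid\mathbf F),$$
so $\mathbf A=\mathbf B$ by minimality. The run therefore selects all of $\mathbf B$, say in the order $B_1,\dots,B_m$.

TMFBS makes the same selections along one branch. Indeed, at a state $(\mathbf V,\mathbf B_{1:j})$ with $\mathbf V\supseteq\mathbf B$ and $j<m$, condition (c) says that $B_{j+1}$ is a candidate and that no member of $\mathbf B$ precedes it. The child that selects $B_{j+1}$ thus still has all of $\mathbf B$ in its dataset. Starting from $(\mathbf F,\emptyset)$, we arrive in $m$ steps at a state $(\mathbf V,\mathbf B)$. There the list is empty by (a), the backward phase returns $\mathbf B$ by (d), and the oracle accepts it. $\square$

When minimality refers to inclusion, an exact test of information equivalence can serve as the oracle. Every solution passes this test. If a candidate $\mathbf A$ passes it, then $P(T\mid\mathbf A)=P(T\mid\mathbf A\cup\mathbf R)=P(T\mid\mathbf F)$, and $\mathbf A$ is minimal because the backward phase has removed all false positives.

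### 4.2 The alternative wording of admissibility

BT also describe (c) in terms of executing TFBS after the leading candidates have been deleted. Together with the stopping case, which they state in their Sect. 6.1 and use in their proof, this wording reads as follows.

- **(c′)** Suppose that the run on $\mathbf V$ reaches the selected set $\mathbf S$, with list $\mathbf C=(C_1,\dots,C_k)$. For $0\le j\le k$, the run on $\mathbf V\setminus\mathbf C_{1:j}$ reaches $\mathbf S$ too. It then selects $C_{j+1}$ if $j<k$, and ends its forward phase if $j=k$.

BT treat the two wordings as one condition. Taken literally, however, (c′) lets us delete features only from the front of a list. One run still suffices in that case, if we withhold the features outside $\mathbf B$ as they come up instead of in advance.

**Theorem 2** *Theorem 1 also holds with (c′) in place of (c).*

*Proof* As before, it suffices to reach a state whose selected set is a given $\mathbf B\in\mathbf M$. From $(\mathbf F,\emptyset)$, repeatedly enter the child of the first candidate in $\mathbf B$. Stop at a state $(\mathbf V,\mathbf S)$ whose list $\mathbf C$ has no such candidate, and put $\mathbf W=\mathbf V\setminus\mathbf C$. Then $\mathbf S\subseteq\mathbf B\subseteq\mathbf W$.

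By (c′), each step preserves the property that the run on the current dataset reaches the current selected set. By the case $j=k$, the run on $\mathbf W$ selects exactly $\mathbf S$. Its output $\mathbf A\subseteq\mathbf S$ satisfies $P(T\mid\mathbf A)=P(T\mid\mathbf W)$ by Assumption 1, and this equals $P(T\mid\mathbf F)$ because $\mathbf B\subseteq\mathbf W\subseteq\mathbf F$. Minimality gives $\mathbf A=\mathbf S=\mathbf B$. $\square$

The ordering clause of (c) cannot be dropped, and (c′) cannot be weakened to concern only executions resumed from $\mathbf S$. Under either weaker reading the theorem is false.

**Example 1** Let $X$ and $Y$ be independent fair bits, let $Z$ be a copy of $Y$, and let $T=(X,Y)$. List the available features that are dependent with $T$ given $\mathbf S$, in the order $X,Y,Z$, with two exceptions: $Z$ is never listed when $\mathbf S=\{X\}$, and $\mathbf C(\{X,Z\},\emptyset)=(Z,X)$. Use any correct backward phase.

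Every run stops at a Markov blanket in its dataset, so Assumption 1 holds, as do (a), (b) and (d). Whether an available feature is listed depends only on $\mathbf S$, and deleting a prefix of a list leaves the rest of that list. Both weaker readings therefore hold. Yet the leaves of TMFBS have selected sets $\{X,Y\}$, $\{Y\}$ and $\{Z\}$, so the solution $\{X,Z\}$ is missed.

### 4.3 Relation to earlier proofs

At each proper subset of $\mathbf B$ along their path, BT suppose that no candidate lies in $\mathbf B$. They delete the candidates, use their Lemma 1 to replay the search on the remaining dataset, and contradict Assumption 1 there. To complete that argument, one must also check that the chosen child keeps the rest of $\mathbf B$ available, and that a Markov blanket in the remaining dataset is one in $\mathbf F$.

The proof of Theorem 1 has no replay lemma, no sequence of auxiliary runs and no contradiction. The run on $\mathbf B$ supplies the whole path beforehand, so there is no need to show that the search cannot get stuck. The variant in Theorem 2 is closer to BT's argument, since it descends the tree and deletes a candidate list as they do, but it too applies Assumption 1 only once.

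The ingredients have precedents. Deleting features to make a single-solution method reveal another solution is the principle of TIE* (Statnikov et al. 2013). BT mention datasets consisting of a single Markov blanket when comparing their algorithm with TIE* in their Sect. 6.3, although they do not use them in their proof. Branching on one element while fixing the status of all earlier ones is a classical enumeration device (Murty 1968; Lawler 1972), also used for minimal hitting sets (Murakami and Uno 2014). What we add is the observation that the run on a solution is itself a branch of TMFBS, and that this proves the theorem.

## 5 Conclusion

TMFBS finds every solution because its search tree contains the greedy run on each of them. The proof of Theorem 1 also shows that, once a reference solution is given, the greedy method needs to be correct only on datasets that consist of a single solution. Like the original theorem, the result assumes exact decisions and does not address the errors of statistical tests on finite samples.
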